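# Selection of the Best Policy under Fairness Constraints at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In Selection of the Best with Fairness Constraints (SBFC), a decision maker seeks the best of $K$ policies among those that meet a threshold on each of $L$ subpopulations. Zhu, Wu and Zheng (2026) showed that $(T^*+o(1))\ln(1/\delta)$ samples are necessary and sufficient when the instance is fixed and the risk $\delta$ tends to zero. We give upper and lower bounds for every instance and every $\delta\le 1/4$. The sample complexity is governed by a trade-off between certifying a violation and searching for a deeper one. For Gaussian observations, our bounds agree in the coefficient of $\ln(1/\delta)$ to any prescribed relative accuracy. They agree in the search cost up to logarithmic factors and an initialization term of order $KL$. The asymptotic theorem is a limiting case, and in the worst case it becomes accurate only when $\ln(1/\delta)$ reaches order $L$, up to logarithms. For exponential families of bounded variance, including the Bernoulli family, we obtain an algorithm that is both asymptotically optimal and optimal up to logarithmic factors at each confidence level.

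## 1 Introduction

A policy that will be deployed to a whole population is often required to serve every subpopulation adequately. To select such a policy, an experimenter must dismiss each competitor, either because its average performance is lower or because it fails some subpopulation. One failing subpopulation is enough, and the worst one gives evidence fastest. The experimenter, however, does not know which one it is.

Zhu, Wu and Zheng (2026), henceforth ZWZ, formalized this task as the SBFC problem. Their main theorem states that the algorithm T-a-S-CS errs with probability at most $\delta$ and satisfies

$$\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}=T^*(\mu), \tag{1}$$

where $T^*(\mu)$ is the constant in their lower bound. The allocation that defines $T^*(\mu)$ uses the location of each policy's worst subpopulation at no charge. We show that the cost of finding this location can dominate the sample complexity, and that it can be optimal not to look for it.

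The limit (1) builds on the Track-and-Stop analysis of Garivier and Kaufmann (2016) and Degenne and Koolen (2019). Finite-confidence bounds for general pure exploration are due to Degenne, Koolen and Ménard (2019) and Poiani, Bernasconi and Celli (2025). For a fixed range of means, their remainders grow polynomially in the number of arms and at least quadratically in $T^*$. For the subpopulation model, Dharod et al. (2024) analyze a confidence-bound algorithm through a hardness index that has no search term. Mukherjee and Moharir (2026) study the fixed-budget version.

The cost of search has been studied for a single collection of arms and one threshold (Kaufmann, Koolen and Garivier, 2018; Katz-Samuels and Jamieson, 2020; Gangrade et al., 2024). The closest result is that of Li and Cheung (2026), who determine up to logarithmic factors the cost of naming one arm beyond a threshold. Their answer is a minimum, over target arms, of a confidence term plus a search term. Our search cost for one policy is a variant of theirs. Their upper bound multiplies $\ln(1/\delta)$ by the logarithm of the number of arms. Their lower bound loses a constant factor and assumes $\delta<\min\{10^{-8},1/(64m^2)\}$, where $m$ arms lie beyond the threshold. We keep the exact coefficient of $\ln(1/\delta)$ on both sides. We also have to handle competitors that are coupled through an unknown best policy, evidence that mixes infeasibility with suboptimality, and algorithms that never name a violated constraint.

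We make three contributions.

First, we introduce a certification cost $T(\mu,x)$ and a search cost $H(\mu,x)$, where $x_k$ is the depth of violation used against policy $k$. The smallest value of $T(\mu,x)$ is $T^*(\mu)$. We prove a lower bound in terms of both costs that holds for every $\delta\le1/4$ (Theorem 6).

Second, we give an algorithm that, for Gaussian observations and any $\varepsilon\in(0,1]$, satisfies

$$\mathbb E_\mu[\tau_\delta]\le\inf_x\Big\{(1+\varepsilon)\,T(\mu,x)\ln(1/\delta)+\widetilde O\big(\varepsilon^{-3}[T(\mu,x)+H(\mu,x)+KL]\big)\Big\}$$

with universal constants (Theorem 8). This implies (1), shows when (1) is accurate, and identifies the leading constant in regimes where it differs from $T^*$.

Third, for every exponential family of bounded variance, we retain (1) and add optimality up to logarithmic factors at every $\delta\le 1/4$ (Theorem 10).

Section 2 defines the two costs and states the lower bound. Section 3 presents the algorithm and the main theorem. Section 4 treats non-Gaussian families. The appendices contain the proofs.

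## 2 Problem and Framework

This section recalls the model, illustrates the trade-off between search and certification, and turns that trade-off into a lower bound. Throughout, $\delta\in(0,1/4]$, $\ell=\ln(1/\delta)$ and $y_+=\max\{y,0\}$. The letters $c$ and $C$ denote positive universal constants.

### 2.1 The SBFC Problem

There are $K\ge2$ policies and $L$ subpopulations with known weights $q_j\ge0$, normalized to sum to one. Sampling the *cell* $(k,j)$ returns an independent observation with mean $\mu_{k,j}$. We translate the observations so that the fairness threshold is $0$.

Policy $k$ is feasible if $\mu_{k,j}\ge0$ for all $j$. Its population performance is $\bar\mu_k=\sum_jq_j\mu_{k,j}$. The correct answer $k^*(\mu)$ is the feasible policy with the largest $\bar\mu_k$, or $0$ if no policy is feasible. Until Section 4 we work under the following assumption.

**Assumption 1.** Observations are Gaussian with a known common variance, scaled to $1$.

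### 2.2 Sample-Recommendation Algorithms

An algorithm chooses cells sequentially, possibly at random, stops after $\tau_\delta$ samples and recommends an element of $\{0\}\cup[K]$. We use the instance class and the notion of correctness of ZWZ.

**Definition 2.** The class $\mathcal S$ consists of the instances with no feasible policy and those whose best feasible policy is unique and has all its means strictly positive. An algorithm is *$\delta$-PAC* if, on each $\mu\in\mathcal S$, it stops almost surely and recommends $k^*(\mu)$ with probability at least $1-\delta$.

Let $\mathcal A(\mu)=\{\lambda\in\mathcal S:k^*(\lambda)\ne k^*(\mu)\}$ be the counter set. Let $\mathrm d$ be the Kullback–Leibler divergence of the family as a function of the means. By homogeneity, the constant in (1) can be written as

$$T^*(\mu)=\min\Big\{\sum_{k,j}N_{k,j}\;:\;N\ge0,\ \ \sum_{k,j}N_{k,j}\,\mathrm d(\mu_{k,j},\lambda_{k,j})\ge1\ \ \forall\lambda\in\mathcal A(\mu)\Big\}. \tag{2}$$

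ZWZ prove that every $\delta$-PAC algorithm has $\mathbb E_\mu[\tau_\delta]\ge T^*(\mu)\,\mathrm{kl}(\delta,1-\delta)$, where $\mathrm{kl}$ is the Bernoulli divergence.

### 2.3 The Search-Certification Trade-off

**Example 3.** Take two policies and equal weights. Each policy has mean $-2/\sqrt L$ on one subpopulation and mean $-1/\sqrt L$ on all the others. Sampling the two deepest cells gives $T^*=L$, but locating them takes about $L^2$ samples. Sampling two shallow cells needs no search and costs about $4L\ell$.

Suppose $\ell=L^p$ and $L\to\infty$. Corollary 9 shows that the optimal sample complexity is $(4+o(1))T^*\ell$ for $0<p<1$, and $(1+o(1))T^*\ell$ for $p>1$.

To describe the trade-off in general, fix $\mu\in\mathcal S$ and write $b=k^*(\mu)$. Define

$$a_j=\mu_{b,j},\qquad \Delta_k=(\bar\mu_b-\bar\mu_k)_+,\qquad v_k=\max_j(-\mu_{k,j})_+\qquad(k\ne b).$$

When $b=0$, we set $\Delta_k=0$ and omit every variable, term and constraint that refers to policy $b$.

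A vector of *levels* $x=(x_k)_{k\ne b}$ is admissible, written $x\in\mathcal X(\mu)$, if

$$0\le x_k\le v_k\quad\text{and}\quad g_k:=\max\{\Delta_k,x_k\}>0\qquad\text{for all }k\neq b.$$

In particular, $v\in\mathcal X(\mu)$.

**Certification cost.** Let $P(n)=(\sum_jq_j^2/n_j)^{-1}$. This is the precision with which $\bar\mu_b$ is estimated from $n_j$ samples of each cell $(b,j)$. Let $F(a,\Delta,x)$ be the value of the convex program

$$\begin{aligned}\min_{n,m\ge0}\quad&\sum_jn_j+\sum_{k\ne b}m_k\\ \text{s.t.}\quad&n_ja_j^2\ge2&&(j\in[L]),\\&m_kr^2+P(n)(\Delta_k-r)_+^2\ge2&&(k\ne b,\ r\ge x_k).\end{aligned}\tag{3}$$

We put $T(\mu,x)=F(a,\Delta,x)$.

**Lemma 4.** *Suppose all $a_j$ and $g_k$ are positive.*

*(a) $F$ is nonincreasing in each argument and homogeneous of degree $-2$. It is unchanged when $\Delta_k$ is replaced by $g_k$.*

*(b) Deleting a set of competitors from (3) lowers its value by at most the sum of $8/g_k^2$ over that set. With $B=\sum_ja_j^{-2}+\sum_{k\ne b}g_k^{-2}$, we have $2B\le F\le8B$.*

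*(c) If $x_k\le\Delta_k/2$, then replacing $x_k$ by $0$ does not change $F$.*

*(d) $T(\mu,v)=T^*(\mu)$.*

**Search cost.** Fix a partition of $[L]$ into $G$ *groups*. Groups serve only to handle unequal weights, and for equal weights one takes $G=1$. For a group $\Gamma$ and $y>0$, let

$$J_k(\Gamma,y)=\#\{j\in\Gamma:\mu_{k,j}\le-y\},\qquad W_k(\Gamma,y)=\sum_{j\in\Gamma:\ \mu_{k,j}>-y}\big(y+(\mu_{k,j})_+\big)^{-2}.$$

Thus $J_k$ counts the cells of depth at least $y$, and $W_k$ measures the effort of screening out the rest. Define $h_k(0)=0$ and

$$h_k(y)=\min_{\Gamma:\ J_k(\Gamma,y)>0}\frac{W_k(\Gamma,y)}{J_k(\Gamma,y)}\quad(0<y\le v_k),\qquad H(\mu,x)=\sum_{k\ne b}h_k(x_k).$$

### 2.4 A Lower Bound on Sample Complexity

An algorithm designed for a single instance can have the locations of the violations built in. As in Simchowitz, Jamieson and Recht (2017), we therefore average over relabelings.

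The partition has *spread* $\kappa\ge1$ if $q_j\le\kappa q_{j'}$ whenever $j$ and $j'$ share a group. Equal weights allow $G=\kappa=1$. For arbitrary weights and any $\kappa>1$, one can take $G\le2+\ln(q_{\max}/q_{\min})/\ln\kappa$, where $q_{\min}$ is the smallest positive weight.

A *relabeling* is a family $\pi=(\pi_k)_{k\ne b}$ of permutations of $[L]$ that preserve each group. It leaves policy $b$ unchanged and sets

$$\mu^\pi_{k,\pi_k(j)}=\frac{q_j}{q_{\pi_k(j)}}\,\mu_{k,j}\qquad(k\ne b),\tag{4}$$

with $0/0=1$. For equal weights this simply permutes each competitor's means. The next lemma shows that a relabeling barely increases either cost.

**Lemma 5.** *We have $\mu^\pi\in\mathcal S$ and $k^*(\mu^\pi)=b$. For $x\in\mathcal X(\mu)$, we have $x/\kappa\in\mathcal X(\mu^\pi)$ and*

$$T(\mu^\pi,x/\kappa)\le\kappa^2T(\mu,x),\qquad H(\mu^\pi,x/\kappa)\le\kappa^2H(\mu,x).$$

Write $\overline{\mathbb E}_\mu$ for the average of $\mathbb E_{\mu^\pi}$ over all relabelings.

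**Theorem 6.** *Let the partition have spread $\kappa\le2$, and let $\varepsilon\in(0,1]$. Every $\delta$-PAC algorithm satisfies, for every $\mu\in\mathcal S$,*

$$\overline{\mathbb E}_\mu[\tau_\delta]\ge\inf_{x\in\mathcal X(\mu)}\left\{\frac{1-\varepsilon}{\kappa^2}\,T(\mu,x)\,\mathrm{kl}(\delta,1-\delta)+\frac{c\,\varepsilon^2}{G\ln^2(2L/\varepsilon)}\,H(\mu,x)\right\}.$$

Appendix A proves the theorem, and Appendix B proves the two lemmas.

**Interpretation.** The expected number of samples that an algorithm spends on policy $k$ determines the deepest level $x_k$ that it can afford to find. With high probability, the deeper cells then contribute almost no information. The algorithm must therefore meet the constraints of (3) at level $x$ rather than at level $v$.

## 3 Search-and-Certify with Constraints on Subpopulations

Our algorithm, S-a-C-CS, repeatedly builds a candidate answer and tests it on fresh data. Section 3.1 constructs the tests, Section 3.2 gives the sampling rule, Section 3.3 gives the stopping rule, and Section 3.4 states the guarantee.

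Several ingredients are known. The alternation of exploration and verification follows Karnin (2016). The random pools are the brackets of Katz-Samuels and Jamieson (2020), also used by Li and Cheung (2026). The candidate is chosen by a variant of LUCB (Kalyanakrishnan et al., 2012), and the final test is an intersection-union test (Berger, 1982). The exact constant comes from program (3) and from the rule that ends the search in Stage 2.

### 3.1 Calculating the Certificate

Each competitor's constraint in (3) can be verified with one linear statistic.

**Lemma 7.** *Let $(n,m)$ be feasible for (3), and write $P=P(n)$. Put*

$$r_k=\max\Big\{x_k,\frac{\Delta_kP}{m_k+P}\Big\},\qquad\alpha_k=\frac{P\,(\Delta_k-r_k)_+}{m_kr_k},$$

*with $\alpha_k=0$ if $b=0$. Then $\alpha_k\in[0,1]$. Moreover, $\alpha_k=0$ if $\Delta_k=0$, $\alpha_k=1$ if $x_k=0$, and*

$$\big(\alpha_k\Delta_k+(1-\alpha_k)x_k\big)^2\ge2\Big(\frac{\alpha_k^2}{P}+\frac1{m_k}\Big).\tag{5}$$

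See Appendix B for the proof. Given a *witness* subpopulation $j_k$, which is needed only when $x_k>0$, define

$$S_k(\lambda)=\alpha_k(\bar\lambda_b-\bar\lambda_k)-(1-\alpha_k)\lambda_{k,j_k},\qquad c_{k,j}=\alpha_kq_j+(1-\alpha_k)\mathbf 1\{j=j_k\}.\tag{6}$$

Note that $\sum_jc_{k,j}=1$. If $k$ is feasible under $\lambda$ and at least as good as $b$, then $S_k(\lambda)\le0$.

### 3.2 The Sample Allocation Rule

The inputs are $\delta$, an accuracy $\varepsilon\in(0,1]$ and the partition. Put $\xi=\varepsilon/25$ and $R=G(1+\lfloor\log_2L\rfloor)$. The algorithm runs independent rounds $i=1,2,\dots$ with parameters

$$M=2^i,\quad z=\ln\frac{8KLM^3}{\xi},\quad w(u)=\sqrt{\frac{2z}{u}},\quad\ell_M=\Big(\sqrt{\ln(M/\delta)}+\sqrt z\Big)^2,\quad\omega=\frac{\xi\ell_M}{R}.$$

Within a round, each cell has separate streams of *search* samples and *population* samples.

**Search samples.** Let $X_{k,j}(u)$ be the average of the first $u$ search samples of cell $(k,j)$. The cell becomes *resolved* at the first $u\ge1$ with $|X_{k,j}(u)|\ge3w(u)/\xi$. Its *sign* is then the sign of $X_{k,j}(u)$, and its *margin* is $|X_{k,j}(u)|-w(u)$.

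Let $\hat x_k$ be the largest margin among the resolved negative cells of policy $k$, and let $j_k$ attain it. If there is no such cell, put $\hat x_k=0$ and call $k$ *live*. Call $k$ *cleared* if all its cells are resolved and positive.

**Population samples.** Let $Z_k(u)$ be the $q$-weighted mean of the averages of the first $\lceil q_ju\rceil$ population samples of the cells $(k,j)$ with $q_j>0$. It has mean $\bar\mu_k$ and variance at most $1/u$. It uses between $u$ and $u+L$ samples, which are drawn when first needed.

**Pools and visits.** For each policy, each group $\Gamma$ and each $s\in\{0,\dots,\lfloor\log_2L\rfloor\}$, form a *pool* by including each $j\in\Gamma$ independently with probability $\min\{1,z2^{-s}\}$. The pool with $s=0$ is all of $\Gamma$.

A *visit* to policy $k$ goes through its $R$ pools in turn. In each pool that has an unresolved cell, it draws one search sample from an unresolved cell with the fewest search samples. It then increases the visit count $u_k$ by one and computes $Z_k(u_k)$. The *upper* and *lower bounds* of policy $k$ are $Z_k(u_k)\pm w(u_k)$.

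**Stage 1 (candidate).** Visit each policy once, and then repeat the first applicable step below.

1. If no policy is live, set $\hat b=0$ and end the stage. In the other steps, $k$ is a live policy with the largest upper bound.
2. If $k$ is not cleared, visit it.
3. If some other live policy $k'$ has an upper bound at least the lower bound of $k$, visit whichever of $k$ and $k'$ has fewer visits.
4. Set $\hat b=k$ and end the stage.

**Stage 2 (search).** For each $k\ne\hat b$, maintain

$$\hat\Delta_k=\big(Z_{\hat b}(u_k)-Z_k(u_k)-2w(u_k)\big)_+,\qquad\hat g_k=\max\{\hat\Delta_k,\hat x_k\},$$

with $\hat\Delta_k=0$ if $\hat b=0$. Visit $k$ as long as $u_k\hat g_k^2<\omega$. The search thus ends once its budget $Ru_k$ reaches a fraction of order $\xi$ of the cost of certifying what has already been found.

The round is abandoned as soon as Stages 1 and 2 together would need more than $M$ samples. Ties are broken by index.

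### 3.3 Stopping Rule and Recommendation

**Stage 3 (certification).** Let $\hat a_j$ be the margins of the cells of $\hat b$. Solve (3) with data $(\hat a,\hat\Delta,\hat x)$ and with $\hat b$ in place of $b$. From the solution $(n,m)$, form $\alpha_k$, $S_k$ and $c_{k,j}$ as in Section 3.1. Set

$$N_{\hat b,j}=\lceil\ell_Mn_j\rceil,\qquad N_{k,j}=\lceil\ell_Mm_kc_{k,j}\rceil\quad(k\ne\hat b).$$

Abandon the round if these numbers sum to more than $M/\xi$. Otherwise draw that many fresh samples, and let $\tilde\mu$ be the matrix of their averages.

The test statistics are $\tilde\mu_{\hat b,j}$ for $j\in[L]$ and $S_k(\tilde\mu)$ for $k\ne\hat b$. Each has the form $S=\sum e_{k,j}\tilde\mu_{k,j}$, where the sum is over sampled cells. Put $\sigma_S^2=\sum e_{k,j}^2/N_{k,j}$. If

$$S\ge\sigma_S\sqrt{2\ln(M/\delta)}\quad\text{for every statistic }S,\tag{7}$$

stop and recommend $\hat b$. Otherwise begin the next round.

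### 3.4 Sample Complexity of the S-a-C-CS Algorithm

**Theorem 8.** *For any weights, any partition, any $\delta\le1/4$ and any $\varepsilon\in(0,1]$, S-a-C-CS is $\delta$-PAC. For every $\mu\in\mathcal S$ and every $x\in\mathcal X(\mu)$,*

$$\mathbb E_\mu[\tau_\delta]\le(1+\varepsilon)\,T(\mu,x)\,\ell+\frac{CG}{\varepsilon^3}\,\Theta\,\ln^3\frac{\ell\Theta}{\varepsilon},\qquad\text{where }\ \Theta=T(\mu,x)+H(\mu,x)+KL.$$

The algorithm does not know $x$, so the bound may be minimized over $x$. By Lemma 5, it also holds on every relabeling of $\mu$, with $T$ and $H$ multiplied by $\kappa^2$. It can therefore be compared directly with Theorem 6.

The proof, in Appendix C, rests on a dichotomy for each competitor. If the search reaches level $x_k$, the competitor is certified at the rate prescribed by (3). If the search ends earlier, the rule of Stage 2 implies that certifying the competitor costs only a logarithmic multiple of what the search would have cost, up to powers of $\varepsilon$.

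To state the consequences, let

$$\Phi=KL+\inf_{x\in\mathcal X(\mu)}\{\ell\,T(\mu,x)+H(\mu,x)\}.$$

**Corollary 9.**

*(a) With $\varepsilon=1/\ln(e+\ell)$, S-a-C-CS satisfies (1) for every $\mu\in\mathcal S$.*

*(b) Let $\kappa\le2$. Then S-a-C-CS satisfies*

$$\max_\pi\mathbb E_{\mu^\pi}[\tau_\delta]\le CG\varepsilon^{-3}\Phi\ln^3(\ell\Phi/\varepsilon),$$

*and every $\delta$-PAC algorithm satisfies*

$$KL+\overline{\mathbb E}_\mu[\tau_\delta]\ge \frac{c\,\Phi}{G\ln^2(2L)}.$$

*(c) For arbitrary weights, S-a-C-CS with $G=1$ satisfies*

$$\mathbb E_\mu[\tau_\delta]\le(1+\varepsilon)T^*\ell+C\varepsilon^{-3}L(T^*+K)\ln^3\big(\ell L(T^*+K)/\varepsilon\big).$$

*Conversely, take equal weights, $K,L\ge2$ and any prescribed value of $T^*$. Every $\delta$-PAC algorithm needs at least $cLT^*/\ln^2(2L)$ expected samples on some instance with that value.*

*(d) In Example 3, the smallest value of $\overline{\mathbb E}_\mu[\tau_\delta]$ is $(4+o(1))T^*\ell$ for $0<p<1$ and $(1+o(1))T^*\ell$ for $p>1$. The algorithm in (a), with $G=1$, attains both.*

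## 4 Generalization to Exponential Families

### 4.1 Families of Bounded Variance

Consider a family with densities $\exp(\theta y-\psi(\theta))$, $\theta\in\mathbb R$, whose variance $\psi''$ is bounded. Bernoulli and binomial observations are examples. We scale the observations so that $\psi''\le1$, and we assume that the open interval $\mathcal O$ of means contains the threshold $0$.

The constant $T^*(\mu)$ is now given by (2) with the divergence of this family. The quantities $T(\mu,x)$, $H(\mu,x)$ and $\Phi$ keep their previous definitions.

We use the main theorem of ZWZ in the following form: T-a-S-CS, with exact optimal weights and the stopping threshold of Kaufmann and Koolen (2021) invoked in its proof, is $\delta$-PAC and satisfies (1) on $\mathcal S$.

The *hybrid algorithm* runs T-a-S-CS and S-a-C-CS with $\varepsilon=1$ on separate samples, each with risk $\delta/2$. It alternates between $\lceil\ln\ell\rceil$ samples for the former and one sample for the latter. It returns the first recommendation produced.

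**Theorem 10.** *The hybrid algorithm is $\delta$-PAC and satisfies (1) for every $\mu\in\mathcal S$. At every $\delta\le1/4$, it also satisfies*

$$\mathbb E_\mu[\tau_\delta]\le CG\,\Phi\ln^4(\ell\Phi).\tag{8}$$

*For each compact interval $I\subset\mathcal O$ containing $0$, there are $\kappa_I\in(1,2]$ and $c_I>0$, depending only on $I$ and the family, with the following property. If $\mu\in\mathcal S$ has all its means in $I$ and $\kappa\le\kappa_I$, then (8) holds on every relabeling of $\mu$, and every $\delta$-PAC algorithm satisfies*

$$KL+\overline{\mathbb E}_\mu[\tau_\delta]\ge\frac{c_I\,\Phi}{G\ln^2(2L)}.$$

Appendix D contains the proof.

### 4.2 Conclusion

At finite confidence, the role of $T^*(\mu)\ln(1/\delta)$ is played by the trade-off between $T(\mu,x)\ln(1/\delta)$ and $H(\mu,x)$. Three gaps remain. The coefficient of $H$ is determined only up to logarithms and powers of $G$ and $\varepsilon$. The exact finite-confidence coefficient of $\ln(1/\delta)$ is established only for Gaussian observations. Families of unbounded variance, which (1) allows, are not covered.

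## Appendix A. Proof of the Lower Bound

### A.1 Alternative Instances

We include the algorithm's randomization in $\mathcal F_0$, so the cell chosen at time $t+1$ is $\mathcal F_t$-measurable. Let $N_{k,j}(t)$ count the samples of cell $(k,j)$ up to time $t$. We use the following published inequality.

**Lemma 11** (Kaufmann, Cappé and Garivier, 2016, Lemma 1). *For instances $\mu,\lambda$, an almost surely finite stopping time $\tau'$ and an event $\mathcal E\in\mathcal F_{\tau'}$,*

$$\sum_{k,j}\mathbb E_\mu[N_{k,j}(\tau')]\,\mathrm d(\mu_{k,j},\lambda_{k,j})\ge\mathrm{kl}\big(\mathbb P_\mu(\mathcal E),\mathbb P_\lambda(\mathcal E)\big).$$

As in ZWZ, the counter set is covered by the sets

$$\mathcal A_k=\{\lambda:\lambda_{k,j}\ge0\ \forall j,\ \ \bar\lambda_k\ge\bar\lambda_b\}\quad(k\ne b),\qquad\mathcal A'_j=\{\lambda:\lambda_{b,j}\le0\}\quad(j\in[L]).$$

Each of these sets is convex and has a nonempty interior, on which the answer differs from $b$. Since $\mathcal S$ contains the complement of finitely many hyperplanes, each set lies in the closure of $\mathcal A(\mu)$. Hence any non-strict inequality that is continuous in $\lambda$ and holds on $\mathcal A(\mu)$ also holds on these sets.

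For $k\ne b$, $r\ge0$ and a positive vector $n$, define $\lambda$ by

$$\lambda_{k,j}=(\mu_{k,j}+r)_+,\qquad\lambda_{b,j}=\mu_{b,j}-(\Delta_k-r)_+P(n)\,q_j/n_j,\tag{9}$$

leaving the other policies unchanged. Then $\bar\lambda_k\ge\bar\mu_k+r\ge\bar\lambda_b$, so $\lambda\in\mathcal A_k$. Moreover,

$$\lambda_{k,j}-\mu_{k,j}=\max\{r,-\mu_{k,j}\},\qquad\sum_jn_j(\lambda_{b,j}-\mu_{b,j})^2=P(n)(\Delta_k-r)_+^2.\tag{10}$$

### A.2 The Cost of Finding a Deep Violation

Draw $\pi$ uniformly and run the algorithm on $\mu^\pi$. Write $\overline{\mathbb P}$ and $\overline{\mathbb E}$ for the joint law and its expectation. We may assume $\overline{\mathbb E}[\tau_\delta]<\infty$. Put

$$N'_{k,j}(t)=N_{k,\pi_k(j)}(t),\qquad m_k=\sum_j\overline{\mathbb E}[N'_{k,j}(\tau_\delta)],\qquad n_j=\overline{\mathbb E}[N_{b,j}(\tau_\delta)].$$

The next lemma uses the swapping idea of Simchowitz, Jamieson and Recht (2017). Li and Cheung (2026) prove a related inequality.

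**Lemma 12.** *Let $k\neq b$, $j\in\Gamma$ and $\mu_{k,j}=-y<0$, and suppose $W_k(\Gamma,y)>0$. For $0<\beta\le1/e$,*

$$\overline{\mathbb E}\min\{y^2N'_{k,j}(\tau_\delta),1\}\le\beta+\frac{20\kappa^2\ln(1/\beta)\,m_k}{W_k(\Gamma,y)}.$$

*Proof.* Abbreviate $N'_{k,j}(\tau_\delta)$ to $N'_j$. Fix $j'\in\Gamma$ with $\mu_{k,j'}>-y$, and put

$$d=\kappa\big(y+(\mu_{k,j'})_+\big),\qquad s_0=\frac1{4d^2\ln(1/\beta)}.$$

Fix $\pi$, and let $\pi'$ be obtained by exchanging $\pi_k(j)$ and $\pi_k(j')$. The instances $\mu^\pi$ and $\mu^{\pi'}$ differ only in those two cells. In each cell they differ by at most $d$, because all four means lie in $[-\kappa y,\kappa(\mu_{k,j'})_+]$.

For an integer $0\le s\le s_0$, let $\mathcal B$ be the event that cell $(k,\pi_k(j))$ is selected for an $(s+1)$-th time while cell $(k,\pi_k(j'))$ has at most $s$ samples. This event is determined by the first $s$ observations of the two cells, the observations of the other cells and the randomization.

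Under $\mu^\pi$, the log-likelihood ratio of these data is Gaussian with mean $\sigma^2/2$ and variance

$$\sigma^2\le2sd^2\le\frac{1}{2\ln(1/\beta)}.$$

It exceeds $5/4$ with probability at most $\beta$. Since $e^{5/4}<4$, we get $\mathbb P_{\mu^\pi}(\mathcal B)\le4\mathbb P_{\mu^{\pi'}}(\mathcal B)+\beta$.

Under $\pi$, the event $\{N'_j>s\}$ is contained in $\mathcal B\cup\{N'_{j'}>s\}$. Under $\pi'$, the event $\mathcal B$ implies $N'_{j'}>s$. The map $\pi\mapsto\pi'$ is a bijection, so averaging gives

$$\overline{\mathbb P}(N'_j>s)\le5\,\overline{\mathbb P}(N'_{j'}>s)+\beta.$$

The counts are integers, so this holds for all real $s\in[0,s_0]$. Integrating over $s$ yields $\overline{\mathbb E}\min\{N'_j,s_0\}\le5\overline{\mathbb E}[N'_{j'}]+\beta s_0$.

Since $s_0\le y^{-2}$, we have $s_0\min\{y^2N'_j,1\}\le\min\{N'_j,s_0\}$. Therefore

$$s_0\big(\overline{\mathbb E}\min\{y^2N'_j,1\}-\beta\big)\le5\,\overline{\mathbb E}[N'_{j'}].$$

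Summing over $j'$ proves the lemma. ∎

### A.3 Proof of Theorem 6

Write $\mathrm{kl}_\delta=\mathrm{kl}(\delta,1-\delta)=(1-2\delta)\ln\frac{1-\delta}\delta$, which is at least $1/2$. Set

$$\eta=\frac\varepsilon{16},\qquad\beta=\frac\eta{2L},\qquad\zeta=\frac{\eta}{160\,G\,(1+\ln L)\ln(1/\beta)}.$$

**Step 1: Choice of levels.** For $k\ne b$, let $x_k$ be the largest element of $\{0\}\cup\{-\mu_{k,j}:\mu_{k,j}<0\}$ with $\zeta h_k(x_k)\le m_k$. Then

$$\overline{\mathbb E}[\tau_\delta]\ge\zeta\sum_{k\ne b}h_k(x_k).\tag{11}$$

**Step 2: Deeper cells give little information.** Fix $k\ne b$, and define

$$D=\{j:\mu_{k,j}<-x_k\},\qquad Y(t)=\sum_{j\in D}\mu_{k,j}^2N'_{k,j}(t).$$

For $j\in D\cap\Gamma$ with depth $y=-\mu_{k,j}$, the maximality of $x_k$ gives $\zeta W_k(\Gamma,y)>m_kJ_k(\Gamma,y)$. The $s$-th deepest cell of a group has $J_k\ge s$, so the values $1/J_k$ sum over $D$ to at most $G(1+\ln L)$. Lemma 12 and $\kappa\le2$ now give

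$$\overline{\mathbb E}\min\{Y(\tau_\delta),1\}\le L\beta+80\,\zeta\,G(1+\ln L)\ln(1/\beta)=\eta.$$

Let $\tau'$ be the first time at which the algorithm stops or its next sample would take $Y$ above $1$. For each fixed $\pi$, this is a stopping time. Since $Y(\tau')\le\min\{Y(\tau_\delta),1\}$, and $\tau'<\tau_\delta$ implies $Y(\tau_\delta)>1$,

$$\overline{\mathbb E}[Y(\tau')]\le\eta,\qquad\overline{\mathbb P}(\tau'<\tau_\delta)\le\eta.\tag{12}$$

**Step 3: Change of measure at $\tau'$.** Let $\mathcal E\in\mathcal F_{\tau'}$ be the event that $\tau'=\tau_\delta$ and the recommendation is $b$. Then $\overline{\mathbb P}(\mathcal E)\ge1-\delta-\eta$.

For $\lambda\in\mathcal A(\mu)$, define $\lambda^\pi$ by (4), with the same $b$. This map preserves signs and population means. Hence $\lambda^\pi\in\mathcal A(\mu)$ and $\mathbb P_{\lambda^\pi}(\mathcal E)\le\delta$.

Apply Lemma 11 to each pair $(\mu^\pi,\lambda^\pi)$ and average over $\pi$, using the joint convexity of $\mathrm{kl}$. The factors in (4) are at most $\kappa$, so

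$$\frac{\kappa^2}2\Big[\sum_jn_j(\mu_{b,j}-\lambda_{b,j})^2+\sum_{k'\ne b}\sum_j\overline{\mathbb E}[N'_{k',j}(\tau')](\mu_{k',j}-\lambda_{k',j})^2\Big]\ge\mathrm{kl}(1-\delta-\eta,\delta)\ge(1-4\eta)\,\mathrm{kl}_\delta.\tag{13}$$

The last inequality holds because $p\mapsto\mathrm{kl}(p,\delta)$ is convex, with derivative $2\ln\frac{1-\delta}\delta\le4\,\mathrm{kl}_\delta$ at $p=1-\delta$.

The same argument at time $\tau_\delta$, changing only $\mu_{b,j}$ to $0$, gives $n_ja_j^2\ge2\,\mathrm{kl}_\delta$. In particular, $n$ is positive.

Now insert the alternative (9), with $r\ge x_k$, into (13). By (10), the squared shift of cell $(k,j)$ is at most $r^2+\mu_{k,j}^2\mathbf 1\{j\in D\}$. Using (12) and $\kappa^{-2}\mathrm{kl}_\delta\ge1/8$, we obtain

$$m_kr^2+P(n)(\Delta_k-r)_+^2\ge2\kappa^{-2}(1-4\eta)\mathrm{kl}_\delta-\eta\ge2\kappa^{-2}(1-8\eta)\mathrm{kl}_\delta.$$

**Step 4: Conclusion.** The last inequality holds for every $k\neq b$ and $r\ge x_k$. It forces $g_k>0$, so $x\in\mathcal X(\mu)$. It also shows that $(n,m)$ divided by $\kappa^{-2}(1-8\eta)\mathrm{kl}_\delta$ is feasible for (3). Thus

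$$\overline{\mathbb E}[\tau_\delta]\ge\kappa^{-2}(1-\varepsilon/2)\,\mathrm{kl}_\delta\,T(\mu,x).$$

Add $1-\varepsilon/2$ times this inequality to $\varepsilon/2$ times (11). Since $\zeta\ge c\varepsilon/(G\ln^2(2L/\varepsilon))$, the theorem follows. ∎

## Appendix B. Proofs of the Lemmas on Certification and Search Costs

### B.1 Proof of Lemma 7

If $b=0$, then (5) is the constraint $m_kx_k^2\ge2$. Otherwise, drop the index $k$.

If $r=\Delta P/(m+P)$, which is the case when $x=0$, then $\alpha=1$. In the remaining case, $r=x$ is larger and $\alpha\in[0,1)$. Clearly $\alpha=0$ when $\Delta=0$.

In all cases $(1-\alpha)(x-r)=0$, so

$$\alpha\Delta+(1-\alpha)x=r+\alpha(\Delta-r)=r(1+\alpha^2m/P).$$

Consequently,

$$\frac{(\alpha\Delta+(1-\alpha)x)^2}{\alpha^2/P+1/m}=mr^2(1+\alpha^2m/P)=mr^2+P(\Delta-r)_+^2\ge2.\qquad∎$$

### B.2 Proof of Lemma 4

By the Cauchy–Schwarz inequality, $P(n)=\min\{\sum_jn_js_j^2:\sum_jq_js_j=1\}$. Thus $P$ is concave and homogeneous. Jensen's inequality gives

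$$P(n+tq)\ge P(n)+t\qquad(t\ge0).\tag{14}$$

We also use the inequality $r^2+(\Delta-r)_+^2\ge\Delta^2/2$, valid for $r,\Delta\ge0$.

**(a)** Monotonicity and homogeneity are immediate from (3). If $\Delta_k\le x_k$, then $(\Delta_k-r)_+$ and $(g_k-r)_+$ both vanish for $r\ge x_k$. Otherwise $g_k=\Delta_k$.

**(b)** A deleted competitor $k$ can be restored by setting $m_k=4/g_k^2$ and adding $4q/g_k^2$ to $n$. Its constraint then holds by (14), no other constraint is harmed, and the added cost is at most $8/g_k^2$. Deleting all competitors gives $F\le8B$. Taking $r=g_k$ in (3) gives $m_k\ge2/g_k^2$, so $F\ge2B$.

**(c)** Let $(n,m)$ be feasible, and write $P=P(n)$. If $m_k\le P$, the left side of the $k$-th constraint is minimized over $r\ge0$ at $\Delta_kP/(m_k+P)\ge\Delta_k/2\ge x_k$. The constraint therefore already holds for all $r\ge0$.

If $m_k>P$, replace $m_k$ by $m'=(m_k+P)/2$ and add $(m_k-P)q/2$ to $n$. The cost is unchanged, and the new precision is at least $m'$ by (14). For all $r\ge0$, the new left side is at least

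$$m'\Delta_k^2/2=(m_k+P)\Delta_k^2/4\ge2,$$

by the old constraint at $r=\Delta_k/2$.

**(d)** Let $N$ be feasible for (2), and put $n_j=N_{b,j}$ and $m_k=\sum_jN_{k,j}$. Moving $\mu_{b,j}$ to $0$ gives the first constraints of (3). The alternatives (9) with $r\ge v_k$ give the others. Hence $T(\mu,v)\le T^*(\mu)$.

Conversely, let $(n,m)$ be feasible for (3) with $x=v$. Take $j_k$ to be a worst subpopulation of policy $k$, and set $N_{b,j}=n_j$ and $N_{k,j}=m_kc_{k,j}$. The inequality in (2) clearly holds on each $\mathcal A'_j$.

On $\mathcal A_k$ we have $S_k(\lambda)\le0$, while $S_k(\mu)=\alpha_k\Delta_k+(1-\alpha_k)v_k$. By the Cauchy–Schwarz inequality and (5),

$$\sum_{k',j}N_{k',j}(\mu_{k',j}-\lambda_{k',j})^2\ge\frac{S_k(\mu)^2}{\alpha_k^2/P(n)+1/m_k}\ge2.$$

Thus $N$ is feasible for (2), with the same total cost. ∎

### B.3 Proof of Lemma 5

A relabeling preserves signs and population means. It therefore preserves membership in $\mathcal S$, the answer, $a$ and $\Delta$. Each entry is multiplied by a factor in $[1/\kappa,\kappa]$, so $x/\kappa$ is admissible. Lemma 4(a) gives the bound on $T$.

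For $x_k>0$, we have

$$h_k(x_k)+x_k^{-2}=\min_{\Gamma:\ J_k(\Gamma,x_k)>0}\frac1{J_k(\Gamma,x_k)}\sum_{j\in\Gamma}\big(x_k+(\mu_{k,j})_+\big)^{-2}.$$

On passing to $(\mu^\pi,x_k/\kappa)$, the count $J_k$ does not decrease, and each summand grows by a factor of at most $\kappa^2$. Subtracting $\kappa^2x_k^{-2}$ gives the bound on $H$. ∎

## Appendix C. Proofs of the Sample Complexity Results

The only distributional fact used in Sections C.1–C.3 is the following. If $S$ is a linear combination of independent observations whose squared coefficients sum to at most $\sigma^2$, then

$$\mathbb P\big(\pm(S-\mathbb ES)\ge\sigma\sqrt{2t}\big)\le e^{-t}\qquad(t>0).\tag{15}$$

### C.1 Probability of Error

Condition on Stages 1 and 2 of a round, and suppose that $\hat b\ne b$.

If $\hat b$ is an infeasible policy, then some statistic $\tilde\mu_{\hat b,j}$ has a negative mean. Otherwise $b\ne0$, and $\hat b$ is either $0$ or a feasible policy worse than $b$. In both of these cases, the statistic attached to the competitor $k=b$ has a nonpositive mean.

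In every case, one statistic that is fixed before the Stage 3 samples are drawn passes (7) with probability at most $\delta/M$. Summing over $M=2,4,\dots$ bounds the probability of error by $\delta$. Almost sure termination follows from the finite bound on $\mathbb E_\mu[\tau_\delta]$ proved below.

### C.2 Analysis of One Round

Fix $x\in\mathcal X(\mu)$. By Lemma 4(c), we may assume that each $x_k$ is either $0$ or larger than $\Delta_k/2$. This reduction preserves $T$ and does not increase $H$. In particular, $x_k^{-2}\le4g_k^{-2}$ whenever $x_k>0$.

Abbreviate $T=T(\mu,x)$, $H=H(\mu,x)$ and $h_k=h_k(x_k)$. Define

$$A=\frac{32z}{\xi^2},\qquad t_b=L+A\sum_ja_j^{-2},\qquad t_k=L+80Az(h_k+g_k^{-2})\quad(k\ne b),$$

and let $U=\sum_{k\in[K]}t_k$. Lemma 4(b) gives

$$KL\le U\le KL+80Az(H+T).\tag{16}$$

Call the round *good* if the following three conditions hold.

1. For all $u\le M$, every $X_{k,j}(u)$ and every $Z_k(u)$ is within $w(u)$ of its mean.
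2. Each policy $k$ with $x_k>0$ has a pool that contains a cell of mean at most $-x_k$ and satisfies $V\le5z(h_k+x_k^{-2})$, where $V=\sum_{j\in\text{pool}}(x_k+(\mu_{k,j})_+)^{-2}$.
3. If the Stage 3 samples are drawn, no statistic $S$ falls more than $\sigma_S\sqrt{2z}$ below its conditional mean.

To bound the failure probability of condition 2, take the group attaining $h_k$. Let $J$ be its count $J_k$, and take the pool with $s=\lfloor\log_2J\rfloor$. Its inclusion probability lies between $\min\{1,z/J\}$ and $2z/J$. It misses all $J$ deep cells with probability at most $e^{-z}$.

Put $h'=h_k+x_k^{-2}$. Then $V$ is a sum of independent variables in $[0,h']$, and $\mathbb EV\le2zh'$. Hence $\mathbb E\,e^{V/h'}\le e^{2(e-1)z}$, and $\mathbb P(V>5zh')\le e^{-z}$.

Together with (15), this gives

$$\mathbb P(\text{the round is not good})\le(2KLM+2KM+2K+K+L)\,e^{-z}\le\xi/M^2.\tag{17}$$

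**Lemma 13.** *In a good round, Stages 1 and 2 request at most*

$$Q_1=10RU+3\xi\ell_MT$$

*samples. If they finish, then $\hat b=b$ and Stage 3 requests at most*

$$Q_2=(1-\xi)^{-2}\ell_MT+9RU/\xi$$

*samples. If those samples are drawn, the algorithm stops.*

*Proof.* Every estimate used before the round is abandoned has index at most $M$, so condition 1 applies to it.

**Step 1: Margins.** At resolution, the margin is at least $2w(u)/\xi$. The true value $|\mu_{k,j}|$ lies between the margin and the margin plus $2w(u)$. Thus the sign is correct, and the margin lies in $[(1-\xi)|\mu_{k,j}|,|\mu_{k,j}|]$.

A cell is resolved by the time $|\mu_{k,j}|\ge4w(u)/\xi$. An unresolved cell therefore has fewer than $A/\mu_{k,j}^2$ search samples, with $A/0=\infty$.

**Step 2: Progress after $t_k$ visits.** Suppose $x_k>0$, and suppose that the deep cell of condition 2 is still unresolved after $u_k$ visits. At each visit, its pool sampled a cell $j$ whose count was below both $A/x_k^2$ and $A/\mu_{k,j}^2$. Therefore

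$$u_k\le\sum_{j\in\text{pool}}\left\lceil\frac{A}{\max\{x_k,|\mu_{k,j}|\}^2}\right\rceil<L+4AV\le t_k.$$

Also, $t_k\ge A/g_k^2$. For every $k\ne b$ we conclude that

$$u_k\ge t_k\ \Longrightarrow\ \hat x_k\ge(1-\xi)x_k,\qquad\qquad u\ge t_k\ \Longrightarrow\ 4w(u)\le\xi g_k.\tag{18}$$

The same count for the pools with $s=0$ shows that $b$ is cleared once $u_b\ge t_b$.

**Step 3: Stage 1.** If $b\ne0$, then $b$ is always live, and its upper bound is at least $\bar\mu_b$. A cleared policy is feasible. Hence Stage 1 can end only with $\hat b=b$.

We claim that if $k\ne b$ is live and $\Delta_k\le4w(u)$ for some $u\le u_k$, then $u<t_k$. Otherwise, (18) would force first $x_k=0$ and then $\Delta_k=g_k>4w(u)$.

In step 2 of the stage, the visited policy $k$ is either $b$, with $u_b<t_b$, or a competitor with $\Delta_k\le2w(u_k)$. In the latter case the claim gives $u_k<t_k$.

In step 3 of the stage, put $u=\min\{u_k,u_{k'}\}$. The lower bound of $k$ is at least $\bar\mu_b-2w(u)$. Hence both $\bar\mu_k$ and $\bar\mu_{k'}$ are at least $\bar\mu_b-4w(u)$. Apply the claim to the visited policy if it is not $b$, and to the other policy if it is.

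It follows that a competitor $k$ is visited only when $u_k<t_k$, and that $b$ is visited only when $u_b<\max_kt_k\le U$.

**Step 4: Stage 2.** Condition 1 gives $\Delta_k-4w(u_k)\le\hat\Delta_k\le\Delta_k$. By (18),

$$u_k\ge t_k\ \Longrightarrow\ \hat x_k\ge(1-\xi)x_k\ \text{ and }\ \hat g_k\ge(1-\xi)g_k.\tag{19}$$

Since $(1-\xi)^{-2}\le2$, the visit count of $k$ never exceeds $1+t_k+2\omega/g_k^2$. By Lemma 4(b), the two stages together make at most $K+2U+\omega T\le3U+\omega T$ visits.

Each visit uses at most $R$ search samples. The population samples number at most $KL$ plus twice the number of visits. The total is at most

$$U+(R+2)(3U+\omega T)\le10RU+3R\omega T=Q_1.$$

**Step 5: Stage 3.** In the program for $(\hat a,\hat\Delta,\hat x)$, delete the competitors whose final count satisfies $u_k<t_k$. By Step 1, (19) and Lemma 4(a), the remaining program has value at most $T/(1-\xi)^2$.

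Each deleted competitor met the exit rule of Stage 2, so $\hat g_k^{-2}\le u_k/\omega<t_k/\omega$. Lemma 4(b) gives

$$F(\hat a,\hat\Delta,\hat x)\le\frac{T}{(1-\xi)^2}+\frac{8U}{\omega}.$$

Stage 3 therefore requests at most $\ell_MF(\hat a,\hat\Delta,\hat x)+KL\le Q_2$ samples.

It remains to check the test. The statistic $\tilde\mu_{b,j}$ has mean at least $\hat a_j$, and $\sigma_S^2\le\hat a_j^2/(2\ell_M)$. The statistic $S_k(\tilde\mu)$ has mean at least $\alpha_k\hat\Delta_k+(1-\alpha_k)\hat x_k$, and

$$\sigma_S^2\le\frac1{\ell_M}\Big(\frac{\alpha_k^2}{P(n)}+\frac1{m_k}\Big).$$

Here we used that $\alpha_k=0$ when $\hat\Delta_k=0$, and that $\alpha_k=1$ when $\hat x_k=0$. By (5), every statistic has mean at least $\sigma_S\sqrt{2\ell_M}$. Condition 3 and the definition of $\ell_M$ now give (7). ∎

### C.3 Proof of Theorem 8

Since $\ln M\le z$ and $\xi\le1/4$,

$$\ell_M\le(1+\xi)(\ell+z)+(1+1/\xi)z\le(1+\xi)\ell+2z/\xi.$$

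By (16), there is a universal constant $C_1$ such that

$$\xi Q_2\le Q_1\le4\xi\ell T+C_1Rz^2\xi^{-2}\Theta.\tag{20}$$

If the right side is at most $M$, a good round is not abandoned, and it ends the algorithm.

Put $\Lambda=\ln(\ell\Theta/\xi)$ and

$$M_*=4\xi\ell T+C_2R\Lambda^2\xi^{-2}\Theta.$$

Each of $\ell$, $\Theta$, $1/\xi$ and $\sqrt R\le L$ is at most $e^\Lambda$. At $M=M_*$ we therefore have $z\le C(\Lambda+\ln C_2)$. Choose the universal constant $C_2\ge1$ so large that this implies $C_1z^2\le C_2\Lambda^2$.

The ratio $z^2/M$ decreases in $M\geq2$, because $z\ge6$. Hence the right side of (20) is at most $M$ for all $M\ge M_*$. Let $i_0$ be the first round with $2^{i_0}\ge M_*$. In all rounds up to $i_0$, we have $z\le C\Lambda$.

We split the samples into four parts.

- Stages 1 and 2 of the rounds $i\le i_0$ use at most $2^{i_0+1}\le4M_*$ samples.
- Stage 3 samples are drawn in at most one good round. If that round has $i\le i_0$, they number at most $Q_2\le(1+5\xi)\ell T+CR\Lambda^2\xi^{-3}\Theta$.
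- By (17), Stage 3 of the rounds $i\le i_0$ that are not good contributes at most $\sum_i(2^i/\xi)\,\xi4^{-i}\le1$ in expectation.
- A round $i>i_0$ is reached only if round $i-1$ is not good. These rounds contribute at most $\sum_{i\ge2}(2^{i+1}/\xi)\,\xi4^{-(i-1)}=4$ in expectation.

Adding the four parts,

$$\mathbb E_\mu[\tau_\delta]\le(1+21\xi)\,\ell T+CR\Lambda^2\xi^{-3}\Theta.$$

Finally, $\xi=\varepsilon/25$, $R\le CG\Lambda$ and $\Lambda\le5\ln(\ell\Theta/\varepsilon)$. Together with Section C.1, this proves the theorem. ∎

### C.4 Proof of Corollary 9

**(a)** Take $x=v$ in Theorem 8 and use Lemma 4(d). For fixed $\mu$, the remainder is $O(\ln^6\ell)=o(\ell)$. The reverse inequality is the lower bound of ZWZ.

**(b)** For the upper bound, choose $x$ with $KL+\ell T+H\le2\Phi$, and combine Lemma 5 with Theorem 8. For the lower bound, use Theorem 6 with $\varepsilon=1/2$, together with $\mathrm{kl}(\delta,1-\delta)\ge\ell/3$ for $\delta\le1/4$.

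**(c)** Take $x_k=v_k$ if $v_k>\Delta_k/2$, and $x_k=0$ otherwise. By Lemma 4, $T(\mu,x)=T^*$. Also $h_k(x_k)\le4L/g_k^2$, so $H\le2LT^*$. Theorem 8 gives the upper bound.

For the converse, give each policy one mean equal to $-y$ and $L-1$ means equal to $y$. Every relabeling has $T^*=2K/y^2$. Every admissible $x$ has $0<x_k\le y$, so

$$H\ge\frac{K(L-1)}{4y^2}=\frac{(L-1)T^*}{8}.$$

Now apply Theorem 6 with $G=\kappa=\varepsilon=1$.

**(d)** Let $0<p<1$. The levels $x_1=x_2=L^{-1/2}$ give $T=4L$ and $H=0$, so Theorem 8 gives the upper bound $(4+o(1))L\ell$.

If both levels are at most $L^{-1/2}$, then $T\ge4L$. If one level is larger, then $H\ge L(L-1)/4$, and $H/\ln^2L$ is of larger order than $L\ell$. For each fixed $\varepsilon$, Theorem 6 thus gives the lower bound $(1-\varepsilon-o(1))\,4L\ell$.

For $p>1$, the remainder in (c) is $o(L\ell)$, and the lower bound of ZWZ applies to every relabeling. ∎

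## Appendix D. Proof of Theorem 10

**Upper bounds.** The condition $\psi''\le1$ gives $\psi(\theta+t)-\psi(\theta)-t\psi'(\theta)\le t^2/2$, which implies (15). Theorem 8 therefore holds for the family without change, since its proof does not use Lemma 4(d).

A union bound shows that the hybrid algorithm is $\delta$-PAC. Let $\tau_1$ and $\tau_2$ be the sample counts of T-a-S-CS and S-a-C-CS, and put $p=\lceil\ln\ell\rceil$. Then

$$\tau_\delta\le\min\{(1+1/p)\,\tau_1,\ (p+1)\,\tau_2\}.$$

The first bound, the main theorem of ZWZ and their lower bound give (1). The second bound and Theorem 8 give (8). Lemma 5 extends (8) to the relabelings.

**Lower bound.** Choose $\rho>0$ and $\kappa_I\in(1,2]$ so that $I'=\kappa_I\cdot(I+[-\rho,\rho])$ lies in $\mathcal O$. Let $\gamma\in(0,1]$ be the minimum variance over means in $I'$. On $I'$, the natural parameter is a $1/\gamma$-Lipschitz function of the mean, and $\mathrm d(y,y')\le(y-y')^2/(2\gamma)$.

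In the proof of Lemma 12, the log-likelihood ratio is now sub-Gaussian with variance proxy $\sigma^2=2sd^2/\gamma^2$, and its mean is at most $\sigma^2/2$. After replacing $d$ by $d/\gamma$, the same proof gives the lemma with $\kappa^2/\gamma^2$ in place of $\kappa^2$.

Repeat Steps 1 and 2 of Section A.3 with $\eta=\gamma/16$ and with $\zeta$ multiplied by $\gamma^2$. This gives levels $x$ that satisfy (11) and (12). For alternatives with entries in $I+[-\rho,\rho]$, inequality (13) holds with $\kappa^2/(2\gamma)$ in place of $\kappa^2/2$.

For $k\ne b$, we change only policy $k$. If $g_k\le\rho$, set $\lambda_{k,j}=(\mu_{k,j}+g_k)_+$. Otherwise set $\lambda_{k,j}=\max I$ for all $j$. In both cases $\lambda\in\mathcal A_k$, and

$$(\lambda_{k,j}-\mu_{k,j})^2\le C_Ig_k^2+\mu_{k,j}^2\mathbf 1\{j\in D\},\qquad C_I=\max\{1,|I|^2/\rho^2\}.$$

Hence $(2/\gamma)(C_Im_kg_k^2+\eta)\ge\frac34\mathrm{kl}_\delta$. Since $2\eta/\gamma=1/8\le\mathrm{kl}_\delta/4$, we obtain

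$$m_kg_k^2\ge\frac{\gamma\,\mathrm{kl}_\delta}{4C_I}.$$

In particular, $x$ is admissible. Moving $\mu_{b,j}$ to $0$ gives $n_ja_j^2\ge2\gamma\,\mathrm{kl}_\delta$.

Summing these inequalities and using $T\le8B$ from Lemma 4(b) yields

$$\overline{\mathbb E}_\mu[\tau_\delta]\ge\frac{\gamma\,\mathrm{kl}_\delta}{32\,C_I}\,T(\mu,x).$$

Averaging this with (11), and using $\mathrm{kl}_\delta\ge\ell/3$, proves the lower bound. ∎
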